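# A Short Convergence Proof for Low-precision Training with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Large embedding tables can be trained in half precision if each update is rounded stochastically. Zhang, Yang and Yuen support this practice with a convergence theorem for SGD on strongly convex objectives. We give a short proof of their guarantee, after a necessary correction. The proof rests on one observation: rounding never reverses the direction of an update, so it preserves the update's expected absolute size. The theorem as printed is false, because a sign error in its derivation drops a term of order $\epsilon G^2/\mu$. We prove the bound with this term restored, keeping the original learning rate and constants. We also show by a counterexample that the term cannot be reduced by more than a constant factor. A different learning rate lowers it to order $\epsilon^2G^2/\mu$.

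## 1 Introduction

Storing parameters in half precision (FP16) halves the memory they occupy, but rounding to the nearest value erases small updates. Stochastic rounding keeps these updates in expectation [Gupta et al., 2015]. Zhang et al. [2018] analyze the resulting algorithm for a $\mu$-strongly convex objective $F$ with minimizer $w^*$, when the stochastic gradients have second moment at most $G^2$. For $\epsilon=2^{-10}$ and learning rate $\alpha_t=\frac{1+\epsilon t+2\epsilon}{\mu(t+1)}$, their Theorem 1 asserts that the averaged iterate satisfies

$$\mathbb E[F(\bar w_T)-F(w^*)]\le B_T+\frac\epsilon2G\|w^*\|,\qquad B_T:=\frac{(1+2\epsilon)^2G^2}{2\mu}\,\frac{1+\log(T+1)}{T+1}.\tag{1}$$

Their proof writes each step as an exact SGD step plus rounding noise. One lemma bounds the variance of this noise in four sign cases, and a second lemma transfers the bound to vectors. The recursion for SGD then tracks both sources of randomness.

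In this paper, we bound the stored step $w_{t+1}-w_t$ directly. Specifically,

- We replace the two lemmas by one short argument, which multiplies the expected absolute size of a rounded step by its largest possible size. It needs no variance formula, no cases on the sign of the parameter, and no separate noise term.
- We show that (1) is false as printed, so we do not claim to prove it verbatim. We prove the full bound that the original derivation yields once its sign error is fixed. Our version also covers subnormal numbers.
- We show that the restored term has the right order, and that changing the learning rate within a broad class can reduce it but cannot remove it.

The closest earlier analysis is that of Li et al. [2017]. For fixed-point numbers, they show that the rounding variance is at most linear in the update, and deduce the analogue of (1). Li and De Sa [2019] give dimension-free bounds of a different form, including bounds for floating-point formats. That stochastic rounding preserves the expected distance to a grid point is elementary and not new; Kim and Park [2026] use it in an $\ell_1$ potential for quadratic objectives. Here we use it to replace the variance analysis. The final telescoping argument is standard [Rakhlin et al., 2012, Lacoste-Julien et al., 2012], and we follow Zhang et al. [2018] in absorbing the dependence on $\|w_t-w^*\|$ through a slightly enlarged learning rate. We know of no other proof or correction of their theorem.

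Section 2 describes the setting and states the guarantee. Section 3 presents the counterexample. All proofs are in Appendix A, and the complete proof of the main theorem consists of A.1 and A.2.

## 2 SGD with Floating-point Stochastic Rounding

**The update procedure.** Let $F=\mathbb E_i[f_i]$ be differentiable and $\mu$-strongly convex on $\mathbb R^d$, and let $S$ be the set of representable numbers. From a fixed $w_0\in S^d$, the algorithm computes

$$w_{t+1}=Q(w_t-\alpha_tg_t),\qquad \bar w_T=\frac1{T+1}\sum_{t=0}^Tw_t.\tag{2}$$

Here $g_t=\nabla f_{i_t}(w_t)$ has conditional mean $\nabla F(w_t)$, and $Q$ rounds each coordinate using fresh randomness. As in the original analysis, arithmetic before rounding is treated as exact. We assume that no overflow occurs, since $Q$ is otherwise undefined.

### 2.1 Stochastic rounding

If $x\in S$, then $Q(x)=x$. Otherwise $Q(x)$ is one of the two neighbors of $x$ in $S$, with probabilities chosen so that $\mathbb E[Q(x)]=x$.

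We treat two formats together. In IEEE FP16, the smallest positive normal number is $\tau=2^{-14}$. In *idealized FP16*, the exponent is unrestricted and we set $\tau=0$. In both formats, the spacing is $\epsilon2^e$ between magnitudes $2^e\ge\tau$ and $2^{e+1}$, and it is $\epsilon\tau$ below $\tau$. Hence

$$|Q(x)-x|\le\epsilon\max(|x|,\tau).\tag{3}$$

All our results remain true with $p\ge10$ fraction bits and $\epsilon=2^{-p}$. Statements about orders in $\epsilon$ refer to this family of formats.

### 2.2 Corrections to the original statement

Three points in Zhang et al. [2018] need attention.

First, the gradient bound cannot hold on all of $\mathbb R^d$, because $\|\nabla F(w)\|\ge\mu\|w-w^*\|$ [Nguyen et al., 2018]. Read that way, the theorem is vacuous. Like Li et al. [2017], we require the bound only along the iterates.

Second, their calculation of the spacing uses normalized numbers, so it concerns idealized FP16. For IEEE FP16, their Lemma 2 fails when $2^{-25}$ is added to $0$. To cover both formats, we define

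$$W=\Big(\sum_{j=1}^d\max(|w_j^*|,\tau)^2\Big)^{1/2}.$$

We have $W=\|w^*\|$ in idealized FP16, and also in IEEE FP16 when every $|w_j^*|\ge2^{-14}$.

Third, their learning rate satisfies

$$\mu\alpha_t=\frac{1+\epsilon}{t+1}+\epsilon.\tag{4}$$

The passage from their Equation (61) to their Equation (62) replaces the final $+\epsilon$ by $-\epsilon$, and the term is then discarded. With the correct sign, it contributes $\epsilon(1+2\epsilon)G^2/(2\mu)$ to the bound.

### 2.3 Theoretical guarantee

**Theorem 1.** *Suppose the iteration (2) satisfies $\mathbb E\|g_t\|^2\le G^2$ for all $t$, and let $\alpha_t=\frac{1+\epsilon t+2\epsilon}{\mu(t+1)}$. Then for every $T\ge0$,*

$$\mathbb E[F(\bar w_T)-F(w^*)]\le\frac{(1+2\epsilon)^2G^2}{2\mu}\,\frac{1+\log(T+1)}{T+1}+\frac\epsilon2GW+\frac{\epsilon(1+2\epsilon)G^2}{2\mu}.\tag{5}$$

The last term is exactly the one lost to the sign error. It arises because this learning rate tends to $\epsilon/\mu$ rather than to zero. With a vanishing learning rate, the same proof recovers the form of (1) up to a term of second order in $\epsilon$.

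**Theorem 2.** *Under the same assumptions, but with $\alpha_t=\frac{1+\epsilon\sqrt{t+1}/2}{\mu(t+1)}$, for every $T\ge0$,*

$$\mathbb E[F(\bar w_T)-F(w^*)]\le B_T+\frac\epsilon2GW+\frac{4\epsilon^2G^2}{\mu}.\tag{6}$$

## 3 Necessity of the Additional Term

Yang et al. [2019] prove an error floor for individual iterates on a fixed-point grid, and show that averaging removes it for quadratic objectives. Since (1) concerns the averaged iterate, we use an asymmetric objective. The result of this section is not needed for the upper bounds.

**Proposition 3.** *For each integer $k\ge1$, there is a one-dimensional problem with two continuously differentiable components, $\mu=1$, $w_0=1$ and $w^*=2^{1-k}$, that has the following property in both formats. For every deterministic nonincreasing learning rate with $\alpha_0\le2$, $\alpha_1\le1$ and $\sum_t\alpha_t=\infty$, we have $|g_t|\le6$ for all $t$, and*

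$$L:=\limsup_{T\to\infty}\mathbb E[F(\bar w_T)-F(w^*)]\ge\frac{\epsilon^2}{800(k+2)^2}.\tag{7}$$

*If in addition $\alpha_t\ge\epsilon$ for all $t$, then*

$$L\ge\frac{\epsilon}{4000}.\tag{8}$$

With $G=6$, the right side of (1) tends to $6\epsilon2^{-k}$. This has two consequences.

**The original learning rate.** By (4), the bound (8) applies. For $k=15$ we have $6\epsilon2^{-k}<\epsilon/5000$, so (1) fails. Here $w^*=2^{-14}$, so $W=|w^*|$ in both formats. Thus the last term of (5) is necessary up to a constant factor.

**Other learning rates.** For $\epsilon=2^{-10}$ and $k=40$, the bound (7) exceeds $6\epsilon2^{-k}$. Hence no learning rate covered by Proposition 3 satisfies (1), including the usual choices $1/(\mu(t+1))$ and $2/(\mu(t+1))$. Taking $k=4p$ in the idealized format shows that the last term of (6) is optimal within this class, up to a factor $O(\log^2(1/\epsilon))$.

Requiring $G$ to bound the gradients at every finite IEEE FP16 number does not rescue (1). In our example such a $G$ can be chosen independently of $k$, so it suffices to increase $k$.

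## 4 Conclusions and Future Work

A stochastically rounded update keeps its direction, and this gives its second-moment bound at once. The standard SGD recursion then proves the guarantee of Zhang et al. [2018], with one additional term that cannot be avoided. We leave open the logarithmic gap between (6) and (7).

## References

Suyog Gupta, Ankur Agrawal, Kailash Gopalakrishnan, and Pritish Narayanan. Deep learning with limited numerical precision. In *ICML*, 2015.

Namjun Kim and Sejun Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. *arXiv:2612.06845*, 2026.

Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. *arXiv:1212.2002*, 2012.

Hao Li, Soham De, Zheng Xu, Christoph Studer, Hanan Samet, and Tom Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

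Zheng Li and Christopher De Sa. Dimension-free bounds for low-precision training. In *NeurIPS*, 2019.

Lam M. Nguyen, Phuong Ha Nguyen, Marten van Dijk, Peter Richtárik, Katya Scheinberg, and Martin Takáč. SGD and Hogwild! convergence without the bounded gradients assumption. In *ICML*, 2018.

Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *ICML*, 2012.

Guandao Yang, Tianyi Zhang, Polina Kirichenko, Junwen Bai, Andrew Gordon Wilson, and Christopher De Sa. SWALP: Stochastic weight averaging in low-precision training. In *ICML*, 2019.

Jian Zhang, Jiyan Yang, and Hector Yuen. Training with low-precision embedding tables. Preprint, 2018.

## A Proofs

### A.1 Second Moment of a Rounded Update

**Lemma 4.** *If $a\in S$ and $X=Q(a+v)$, then*

$$\mathbb E[(X-a)^2]\le(1+\epsilon)v^2+\epsilon|v|\max(|a|,\tau).$$

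*Proof.* Rounding cannot cross the representable number $a$, so $X-a$ has constant sign and $\mathbb E|X-a|=|\mathbb E[X-a]|=|v|$. By (3), we always have $|X-a|\le(1+\epsilon)|v|+\epsilon\max(|a|,\tau)$. Multiply this inequality by $|X-a|$ and take expectations. □

### A.2 Proof of Theorem 1

*Proof.* Let $D_t=\mathbb E\|w_t-w^*\|^2$, which is finite by (3) and induction. Apply Lemma 4 to each coordinate, conditionally on $w_t$ and $g_t$. Since $\max(|w_{t,j}|,\tau)\le\max(|w_j^*|,\tau)+|w_{t,j}-w_j^*|$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|w_{t+1}-w_t\|^2\le(1+\epsilon)\alpha_t^2G^2+\epsilon\alpha_tG\big(W+\sqrt{D_t}\big).\tag{9}$$

The step $w_{t+1}-w_t$ has conditional mean $-\alpha_t\nabla F(w_t)$. Expanding the square and using strong convexity, in the form $\langle\nabla F(w),w-w^*\rangle\ge F(w)-F(w^*)+\frac\mu2\|w-w^*\|^2$, we get

$$2\alpha_t\,\mathbb E[F(w_t)-F(w^*)]\le(1-\mu\alpha_t)D_t-D_{t+1}+\mathbb E\|w_{t+1}-w_t\|^2.\tag{10}$$

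Write $\alpha_t=\frac{1+\kappa_t}{\mu(t+1)}$, where $\kappa_t$ is positive and nondecreasing. Substitute (9) into (10), divide by $\alpha_t$, and use the AM–GM inequality $\epsilon G\sqrt{D_t}\le\frac{\mu\kappa_t}{1+\kappa_t}D_t+\frac{\epsilon^2G^2(1+\kappa_t)}{4\mu\kappa_t}$. The result is

$$2\,\mathbb E[F(w_t)-F(w^*)]\le\mu\,\frac{tD_t-(t+1)D_{t+1}}{1+\kappa_t}+\frac{G^2}{\mu}b_t+\epsilon GW,\qquad b_t:=(1+\kappa_t)\Big(\frac{1+\epsilon}{t+1}+\frac{\epsilon^2}{4\kappa_t}\Big).$$

Because $\kappa_t$ is nondecreasing, the first term on the right has a nonpositive sum over $t=0,\dots,T$. By convexity of $F$,

$$\mathbb E[F(\bar w_T)-F(w^*)]\le\frac{G^2}{2\mu(T+1)}\sum_{t=0}^Tb_t+\frac\epsilon2GW.\tag{11}$$

For the stated learning rate, $\kappa_t=\epsilon(t+2)$, so $\frac{\epsilon^2}{4\kappa_t}\le\frac{\epsilon}{t+1}$ and $b_t\le(1+2\epsilon)\big(\frac{1+\epsilon}{t+1}+\epsilon\big)$. The bound (5) follows from $\sum_{t=0}^T\frac1{t+1}\le1+\log(T+1)$. □

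### A.3 Proof of Theorem 2

*Proof.* Inequality (11) holds for every positive nondecreasing sequence $\kappa_t$. For $\kappa_t=\epsilon\sqrt{t+1}/2$, we have

$$b_t\le(1+\epsilon)\Big(\frac1{t+1}+\frac{\epsilon}{\sqrt{t+1}}\Big)+\frac{\epsilon^2}4.$$

With $n=T+1$ and $H_n=\sum_{j=1}^n1/j$, it follows that

$$\sum_{t=0}^Tb_t\le(1+\epsilon)\big(H_n+2\epsilon\sqrt n\big)+\frac{\epsilon^2n}{4}\le(1+2\epsilon)^2(1+\log n)+8\epsilon^2n.$$

The last inequality is immediate for $n=1$. For $n\ge2$, it follows from $H_n\le\frac32+\log\frac n2\le\frac56+\log n$ and $2\epsilon\sqrt n\le\frac16+6\epsilon^2n$. Substituting into (11) gives (6). □

### A.4 Proof of Proposition 3

*Proof.* Let $\eta=2^{-k}$ and $w^*=2\eta$. Let $\phi$ equal $1$ on $(-\infty,\eta]$, equal $0$ on $[2\eta,\infty)$, and be linear in between. Define $F$, up to an additive constant, and its two equally likely components by

$$F'(w)=w-w^*-\phi(w),\qquad f_\pm(w)=F(w)\pm w.$$

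Since $\phi$ is nonincreasing, $F$ is $1$-strongly convex, and its minimizer is $w^*$.

**Step 1: The iterates stay in $[-3,3]$.** We have $g_0\in[-1,2]$, so $1-\alpha_0g_0\in[-3,3]$. For $t\ge1$, the value before rounding is

$$(1-\alpha_t)w_t+\alpha_t\big(w^*+\phi(w_t)\mp1\big),$$

which by induction is a convex combination of points in $[-3,3]$. Rounding preserves this interval because $\pm3\in S$. In particular, $|g_t|\le6$.

On this interval we also have

$$|F'(w)|\le10(w-w^*)-9F'(w).\tag{12}$$

For $w\ge w^*$ this is an equality. For $w<w^*$ it is equivalent to $w^*-w\le4\phi(w)$. That holds on $[-3,\eta]$, where $\phi=1$, and on $[\eta,2\eta]$, where $w^*-w=\eta\phi(w)$.

**Step 2: Test points.** Write $u_+=\max(u,0)$. We choose a set $A$ of at most $N$ real numbers such that, for all $t$ and all $w\in S\cap[-3,3]$,

$$\sum_{s\in A}\Big(1-\frac{|w-s|}{\alpha_t}\Big)_+\ge1-N|F'(w)|.\tag{13}$$

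For (7), take $A=S\cap(\eta,3]$ and $N=(k+2)/\epsilon$. Each interval $(2^e,2^{e+1}]$ contains at most $1/\epsilon$ points of $S$, so $|A|\le N$. If $w\in A$, the left side of (13) is at least $1$. Otherwise $w\le\eta$, so $|F'(w)|\ge1$ and the right side is negative.

For (8), take $J=\lceil\epsilon^{-1/2}\rceil$, $A=\{w^*+j\epsilon:j=-J,\dots,J\}$ and $N=\sqrt{5/\epsilon}\ge2J+1$. If $|w-w^*|\le J\epsilon$, two consecutive points of $A$ enclosing $w$ contribute at least $2-\epsilon/\alpha_t\ge1$ to the left side. Otherwise $|F'(w)|\ge|w-w^*|\ge\sqrt\epsilon$, and the right side is negative.

**Step 3: The mean is displaced from $w^*$.** By Jensen's inequality, unbiased rounding cannot decrease the expected distance to a point $s$. Using $\frac12(|u+\alpha_t|+|u-\alpha_t|)=|u|+(\alpha_t-|u|)_+$ and the triangle inequality, we obtain

$$\mathbb E\big[|w_{t+1}-s|\,\big|\,w_t=w\big]\ge|w-s|+(\alpha_t-|w-s|)_+-\alpha_t|F'(w)|.$$

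Let $U(w)=\sum_{s\in A}|w-s|+18Nw$. Sum the last inequality over $A$, and apply (13) and then (12):

$$\begin{aligned}\mathbb E[U(w_{t+1})\mid w_t=w]-U(w)&\ge\alpha_t\big(1-2N|F'(w)|-18NF'(w)\big)\\&\ge\alpha_t\big(1-20N(w-w^*)\big).\end{aligned}$$

Put $z_t=1-20N\,\mathbb E[w_t-w^*]$. Since $U$ is bounded on $[-3,3]$, the sums $\sum_{t=0}^T\alpha_tz_t$ are bounded above.

Suppose that $\limsup_T\mathbb E[\bar w_T-w^*]<1/(20N)$. Then there are constants $c,C>0$ such that $Z_t:=z_0+\dots+z_t\ge c(t+1)-C$ for all $t$. As the learning rate is nonincreasing, summation by parts gives

$$\sum_{t=0}^T\alpha_tz_t=\alpha_TZ_T+\sum_{t=0}^{T-1}(\alpha_t-\alpha_{t+1})Z_t\ge c\sum_{t=0}^T\alpha_t-C\alpha_0\longrightarrow\infty,$$

a contradiction. Hence $\limsup_T\mathbb E[\bar w_T-w^*]\ge1/(20N)$. By strong convexity and Jensen's inequality,

$$L\ge\frac12\limsup_{T\to\infty}\big(\mathbb E[\bar w_T-w^*]\big)^2\ge\frac1{800N^2}.$$

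The two choices of $N$ give (7) and (8). □
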